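# The Sample Complexity of Reinforcement Learning with a Uniform Ultimate Boundedness Guarantee for Lipschitz Systems with Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Tian, Zhang, Wang and Pan proposed a data-based Lyapunov condition under which a controller obtained by reinforcement learning (RL) is uniformly ultimately bounded (UUB). They left open how much data such a guarantee requires. This paper determines the worst-case amount for bounded $K$-Lipschitz systems in dimension $n\ge2$ with additive noise uniform on a known symmetric convex body $W$. Episodes start uniformly in a ball, and the learned controller must be UUB for the noise set $(1-\varepsilon)W$. Let $K>1$, and let the ultimate bound, the starting ball and the range of the dynamics be large enough relative to the noise. Then, as $\varepsilon\to0$, the minimax number of transitions for confidence $1-\delta\ge3/4$ is
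$$\exp\Big(\Theta\Big(\frac{\varepsilon}{v(\varepsilon)}\log\frac1\varepsilon\Big)\Big)\log\frac1\delta ,$$
where $v(\varepsilon)$ is the least volume of a cap of $W$ of depth $\varepsilon$. The ratio $\varepsilon/v(\varepsilon)$ has order $\varepsilon^{-(n-1)/2}$ for ellipsoids and $\varepsilon^{-(n-1)}$ for polytopes. Verifying a given closed loop has the same complexity. In contrast, polynomially many transitions in $1/\varepsilon$ suffice if $K\le1$, or if the learner can choose its initial states.

## 1 Introduction

A learned controller is hard to trust without a stability guarantee. Under persistent noise, a natural guarantee is uniform ultimate boundedness (UUB): after a fixed time, every trajectory from a starting set remains in a smaller set. Han et al. [1] derived UUB from a single Lyapunov inequality, averaged over closed-loop trajectories, and built reinforcement learning (RL) algorithms that estimate this average. The guarantee is exact only with infinitely many samples. In [1, Section 4.4] they ask how its reliability depends on the sample size.

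Finite-sample results have since appeared for related properties. A confidence bound for mean-square stability under a mixing assumption is given in [2]. In [3, 4], the probability that a new trajectory violates a learned certificate is bounded, and [4] has a matching lower bound within a fixed synthesis architecture. Polynomial upper and lower bounds that match up to logarithms are proved in [5] for countable Markov decision processes. That work assumes a known potential, a known stabilizing policy and a simulator that can start anywhere, and it leaves trajectory data open.

Several obstacles are also known. Learning to stabilize a linear system can take a number of samples exponential in the dimension [6]. Almost-sure reachability in a finite model cannot be certified with a budget depending only on its size and the confidence, since a transition may be arbitrarily rare [7]. A lower bound on the transition probabilities removes this difficulty [8]. The closest sharp results for continuous systems are [9, 10]. They show that recovering a reachable set at a fixed horizon to accuracy $r$ takes about $r^{-n}$ samples, times a factor exponential in the horizon. UUB has no prescribed horizon, so these results do not determine its cost.

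This paper considers bounded $K$-Lipschitz systems in dimension $n\ge2$, with additive noise uniform on a known symmetric convex body $W$. The learner trains under this noise and must guarantee UUB under the slightly smaller noise set $(1-\varepsilon)W$. Write $M(\varepsilon)=\varepsilon/v(\varepsilon)$, where $v(\varepsilon)$ is the least volume of a cap of $W$ of depth $\varepsilon$. There are three contributions, each for small $\varepsilon$ with the other system parameters fixed.

- For every $K>1$, and for sets that are large enough relative to the noise, every learner needs $\varepsilon^{-\Omega(M(\varepsilon))}\log(1/\delta)$ episodes in the worst case to reach confidence $1-\delta\ge3/4$. This holds even when a constant controller is known to work, and whatever Lyapunov function or exploration rule is used.
- An algorithm achieves the guarantee with $\varepsilon^{-O(M(\varepsilon))}\log(1/\delta)$ transitions whenever a UUB controller exists. The exponent is therefore sharp up to a constant factor for every such $W$.
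- The cost is polynomial in $1/\varepsilon$ if $K\le1$, or if initial states can be chosen freely.

Section 2 formulates the problem. Section 3 proves the lower bound and the geometric estimate that matches it. Section 4 gives the algorithms, Section 5 evaluates the exponent for common noise sets, and Section 6 concludes.

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ its closed unit ball. Fix $n\ge2$, $m\ge1$ and $0<\eta<b\le R$. The state space is $\mathcal S=(R+1)\mathbb B\subset\mathbb R^n$, the action space is $\mathcal A=[-1,1]^m$, and
$$s_{t+1}=f(s_t,a_t)+w_t. \tag{1}$$
The initial state has the uniform distribution $\rho$ on the starting set $\Gamma=b\mathbb B$.

**Assumption 1.** The noises $w_t$ are independent and uniform on a convex body $W=-W$, with $r_0\mathbb B\subseteq W\subseteq\mathbb B$ for some $r_0>0$. The plant $f$ belongs to the class $\mathcal F_K$ of maps satisfying
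$$\|f(s,a)\|\le R,\qquad \|f(s,a)-f(s',a')\|\le K\|s-s'\|+\|a-a'\|.$$

This assumption holds throughout. The learner knows everything except $f$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $n,m,K,W,\eta,b,R$, but not on $f$, $\varepsilon$ or $\delta$.

### 2.1 Uniform Ultimate Boundedness with a Noise Margin

**Definition 1.** A controller $\pi:\mathcal S\to\mathcal A$ is *UUB at level* $\lambda\in(0,1]$ if there is a $T$ such that every closed-loop trajectory with $s_1\in\Gamma$ and all $w_t\in\lambda W$ satisfies $\|s_t\|\le\eta$ for $t\ge T$.

**Definition 2.** A plant is *stabilizable* if, for some controller and some finite $N$, one has $\mathbb P(\|s_t\|>\eta)=0$ for all $t>N$. This controller may be randomized and history-dependent.

In the notation of [1], the constraint function here is $c(s)=\|s\|$ and the edge set is $\Delta=\{c\ge\eta\}$. Theorem 1 of [1] asks for a function $L$ with $\alpha_1c\le L\le\alpha_2c$ and
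$$\mathbb E_{s\sim\mu_N}\big[L(s')\mathbf 1_\Delta(s')-L(s)\mathbf 1_\Delta(s)\big]<-\alpha_3\,\mathbb E_{s\sim\mu_N}\big[c(s)\mathbf 1_\Delta(s)\big]. \tag{2}$$
Here the $\alpha_i$ are positive, $s'$ is the successor of $s$, $N$ is the last time at which $\Delta$ has positive probability, and $\mu_N$ averages the first $N$ state distributions. Under an ergodicity assumption, that theorem concludes that $N$ is finite. Thus any plant on which it certifies a controller is stabilizable.

### 2.2 Learning from Trajectories

A learner interacts with (1) in episodes, each containing at least one transition and starting from a fresh draw from $\rho$. It observes the states and chooses the actions and episode lengths adaptively. It then returns a controller.

**Definition 3.** The *sample complexity* $\mathsf{SC}(\varepsilon,\delta)$ is the least budget of transitions with which some learner, on every stabilizable plant in $\mathcal F_K$, returns with probability at least $1-\delta$ a controller that is UUB at level $1-\varepsilon$.

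The answer depends on the caps of $W$. For a unit vector $\nu$, the cap of depth $\varepsilon$ in direction $\nu$ is
$$\{w\in W:\langle\nu,w\rangle\ge\max_{w'\in W}\langle\nu,w'\rangle-\varepsilon\}.$$
Let $v(\varepsilon)$ be the least volume of such a cap, and put $M(\varepsilon)=\varepsilon/v(\varepsilon)$. Shrinking a cap towards a maximizer of $\langle\nu,\cdot\rangle$ shows that
$$v(\lambda\varepsilon)\ge\lambda^n v(\varepsilon)\qquad(0<\lambda\le1). \tag{3}$$
In the direction of a point of $W$ of largest norm, the cap lies in a cap of a ball of radius at most one. Together with (3), this gives
$$v(\varepsilon)=\Omega(\varepsilon^n),\qquad v(\varepsilon)=O(\varepsilon^{(n+1)/2}). \tag{4}$$
Finally, $\|\cdot\|_W$ denotes the norm with unit ball $W$, so that $\|x\|_W\le\|x\|/r_0$.

## 3 Theoretical Results

The first theorem constructs two plants that need different controllers but almost always generate the same data.

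**Theorem 1.** *Let $K>1$. There is a $b_0=b_0(n,K)$ such that the following holds whenever $2<\eta<b$, $b\ge b_0$, $R\ge2b$, and $\varepsilon$ is sufficiently small. There are plants $f_{-1},f_{+1}\in\mathcal F_K$ and an integer $I=\Omega(M(\varepsilon))$ such that:*

*i) each plant has a constant controller that is UUB at level $1$;*

*ii) every controller, even a randomized and history-dependent one, has on at least one of the plants a positive probability of leaving $\Gamma$ forever when the noise is uniform on $(1-\varepsilon)W$;*

*iii) the runs of any learner on the two plants can be coupled so that their first $n_e$ episodes coincide with probability at least $(1-\varepsilon^I)^{n_e}$.*

*Consequently, $\mathsf{SC}(\varepsilon,\delta)\ge\frac14\varepsilon^{-I}\log(1/\delta)$ for $\delta\le1/4$.*

The plants are a continuous version of the combination locks used in lower bounds for exploration [11]. One coordinate, the height, stays on a narrow plateau only while the noise keeps landing in a smallest cap of $W$. During that time the other coordinates follow a long track. The plants differ only halfway along it. The main task is to fit a track of length $\Omega(M(\varepsilon))$ into a bounded region with Lipschitz constant close to one.

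**Proof.** There are six steps: three for the track, one for the plants, and two for the assertions. Put
$$d=n-1,\qquad \kappa=\tfrac15\min\{K-1,1\},\qquad D_1=2+3/\kappa,\qquad D=D_1(1+1/\kappa).$$

*Step 1: a box containing the horizontal noise.* Let $\nu$ be a direction attaining $v(\varepsilon)$, and let $e\in W$ maximize $\langle\nu,\cdot\rangle$. Write states as $s=(z,h)$, with horizontal part $z\in\nu^\perp$ and height $h=\langle\nu,s\rangle$. For $w\in W$, write $w-e=(\zeta(w),-y(w))$, so that $0\le y(w)\le2$.

Consider the cap $\mathcal C=\{w\in W:y(w)\le D\varepsilon\}$. Shrinking it towards $e$ gives $\operatorname{vol}\mathcal C\le D^nv(\varepsilon)$. It contains $e+\frac{D\varepsilon}{2}(W-e)$, and hence a ball of diameter $r_0D\varepsilon$. Let $P=\zeta(\mathcal C)$. The Steiner symmetrization of $\mathcal C-e$ along $\nu$ contains a double cone with base $P$ and total height $r_0D\varepsilon$. Therefore
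$$\operatorname{vol}_d P\le \frac{n\operatorname{vol}\mathcal C}{r_0D\varepsilon}=O(1/M(\varepsilon)).$$

By John's theorem [12], $P$ contains an ellipsoid whose $d$-fold dilate about its center contains $P$. Since $0\in P$, it follows that $P$ lies in a rectangular box centered at the origin, of volume $O(\operatorname{vol}_dP)$. Every side has length $\Omega(\varepsilon)$, because $P$ contains a ball of radius $\Omega(\varepsilon)$. Half-sides can be cut down to $2$, because $\|\zeta(w)\|\le2$. Enlarging the sides by bounded factors gives, in suitable orthonormal coordinates,
$$P\subseteq Q=\prod_{j=1}^d[-2\ell_j,2\ell_j],\qquad D\varepsilon\le2\ell_1\le\dots\le2\ell_d\le2,\qquad \prod_{j}\ell_j=O(1/M(\varepsilon)), \tag{5}$$
where each $\ell_j$ is an integer power of two.

*Step 2: a long lattice path.* For a path of distinct points, define the *clearance* of a point as its distance to the nearest other point of the path. We construct paths $\Pi_j$ in $\ell_1\mathbb Z\times\dots\times\ell_j\mathbb Z$, with at least $1/(\ell_1\cdots\ell_j)$ points, such that:

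- (a) every step has length at most $\ell_j$;
- (b) every step is at most twice as long as the clearance of either of its ends;
- (c) the first and last points have clearance at least $\ell_j/2$;
- (d) all coordinates lie in $[-1,2]$, and the $j$th lies in $[0,1]$, with value $0$ at the first point and $1$ at the last.

Take $\Pi_1=(0,\ell_1,2\ell_1,\dots,1)$. Given $\Pi_j$, prolong it from its last point in the positive $j$th direction, by points at distances $\ell_j,2\ell_j,4\ell_j,\dots,\ell_{j+1}$ from that point. Prolong it likewise from its first point in the negative direction.

New points are at least $\ell_j$ away from old ones, so (b) still holds at old points, by (a) and (c). A new point at distance $x$ from the old end has clearance at least $x/2$, and its steps have length at most $x$. Thus the prolonged path satisfies (b), and its ends have clearance at least $\ell_{j+1}/2$.

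Place copies of this path at the values $0,\ell_{j+1},\dots,1$ of the next coordinate. Traverse them alternately forwards and backwards, joining consecutive copies by steps of length $\ell_{j+1}$. Different copies are at least $\ell_{j+1}$ apart, so the resulting path $\Pi_{j+1}$ satisfies (a)–(d).

Write $\Pi_d=(p_1,p_2,\dots)$. Property (b) and the triangle inequality give
$$\|p_{i+1}-p_{i'+1}\|\le5\|p_i-p_{i'}\|. \tag{6}$$
For $d=1$, the factor $5$ can be replaced by $1$.

*Step 3: reducing the Lipschitz constant.* We find $J\ge1/\prod_j\ell_j$ sites $\xi_1,\dots,\xi_J\in\mathbb R^d$ and a $(1+\kappa)$-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ such that
$$g=\xi_1\text{ on the unit ball},\qquad g=\xi_{i+1}\text{ on }\xi_i+Q\quad(i<J). \tag{7}$$
Moreover, the unit ball and the boxes $\xi_i+2Q$ will be pairwise disjoint, and $\|g\|\le Z$ for a constant $Z=Z(d,\kappa)$.

The factor in (6) is spread over $k$ steps. For $d\ge2$, choose $k\ge3$ with $\gamma=5^{1/k}<1+\kappa$. Let $o_0,\dots,o_{k-1}$ be the consecutive vertices of a regular polygon of circumradius one whose center has norm $4$. For $d=1$, take $k=\gamma=1$ and $o_0=4$. Choose $A>8$ with $\gamma/(1-4/A)\le1+\kappa$. For a large $\Lambda$, set
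$$\xi_{(i-1)k+j+1}=\Lambda o_j+A\gamma^jp_i\qquad(0\le j<k),$$
and call $j$ the cluster of this site. Define $g$ initially by (7). It is constant on each piece, so three cases need checking.

- Two sites in the same cluster differ in each coordinate $l$ by either zero or at least $A\ell_l$. Their doubled boxes are therefore disjoint. The distance between their boxes is at least $1-4/A$ times the distance between the sites. Their successors are at most $\gamma$ times as far apart as the sites, using (6) when $j=k-1$.
- Points in boxes from different clusters $j,j'$ are at distance $\Lambda\|o_j-o_{j'}\|+O(1)$. The same holds for their images, since advancing the vertices of the polygon is an isometry.
- A point in the unit ball is at least $3\Lambda-O(1)$ away from every box. Any two values of $g$ are at most $2\Lambda+O(1)$ apart.

These $O(1)$ terms depend only on $d$ and $\kappa$. A sufficiently large $\Lambda=\Lambda(d,\kappa)$ thus gives both the disjointness and the Lipschitz bound. By Kirszbraun's theorem [13], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $g$, and compose it with the projection onto a centered ball of radius $Z(d,\kappa)$ containing all sites.

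Put $I=\lfloor J/2\rfloor$. By (4) and (5), both $I$ and $J-I$ are $\Omega(M(\varepsilon))$, and hence $\Omega(\varepsilon^{-1/2})$.

*Step 4: the plants.* Let $b_0=(2Z+8)/\kappa$. Write $\operatorname{clip}_{[\cdot,\cdot]}$ for truncation to an interval, and define
$$H(h)=\operatorname{clip}_{[0,3b/2]}\Big(b+(1+\kappa)\big[(h-b)_+-(b-2\varepsilon-h)_+\big]\Big),\qquad \chi(h)=\operatorname{clip}_{[0,1]}(2h/b).$$
The function $H$ is nondecreasing and equals $b$ on the plateau $[b-2\varepsilon,b]$. By the choice of $D_1$,
$$H(h)\le\max\{0,h-\varepsilon\}\qquad\text{for }h\le b-D_1\varepsilon. \tag{8}$$
Let $G=(\xi_I+Q)\times[b-D_1\varepsilon,b]$ and $\beta(s)=(D_1\varepsilon-\kappa\operatorname{dist}(s,G))_+$. Then (5) and the choice of $D$ give
$$\beta(z,h)>0\ \Longrightarrow\ z\in\xi_I+2Q\ \text{ and }\ |h-b|<D\varepsilon. \tag{9}$$
For $\theta=\pm1$, with $a^{(1)}$ the first coordinate of the action, define
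$$f_\theta(s,a)=\Big(\chi(h)g(z),\ H(h)+(1+2\theta a^{(1)})\beta(s)\Big)-e .$$
Its Lipschitz constant in $s$ is at most $(1+\kappa)+2Z/b+3\kappa\le K$. Its Lipschitz constant in $a$ is at most $2D_1\varepsilon\le1$. Its norm is at most $Z+3b/2+3D_1\varepsilon+1\le2b$. Hence $f_\theta\in\mathcal F_K$. The dynamics are
$$z_{t+1}=\chi(h_t)g(z_t)+\zeta(w_t),\qquad h_{t+1}=H(h_t)+(1+2\theta a_t^{(1)})\beta(s_t)-y(w_t).$$

If $s_1\in\Gamma$ and $h_1>b-D\varepsilon$, then $\|z_1\|^2\le2bD\varepsilon\le1$, so $\beta(s_1)=0$. Induction using (5), (7) and (9) now gives the following tracking property.

> **(T)** Suppose $t\le J$, $h_1,\dots,h_t>b-D\varepsilon$ and $w_1,\dots,w_t\in\mathcal C$. Then $z_{i+1}\in\xi_i+Q$ for $1\le i\le t$. Among $s_1,\dots,s_{t+1}$, only $s_{I+1}$ can have $\beta>0$.

*Step 5: assertions i) and ii).* Apply the constant action $a^{(1)}=-\theta$. Then $h_{t+1}=H(h_t)-\beta(s_t)-y(w_t)$, so $h_t\le b$ and $h_{t+1}\le b-y(w_t)$ for all $t$.

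Suppose $h_1,\dots,h_{I+1}>b-D_1\varepsilon$. Then $w_1,\dots,w_I\in\mathcal C$, and (T) gives $s_{I+1}\in G$. It follows that $h_{I+2}\le b-D_1\varepsilon$. In every case, therefore, the height is at most $b-D_1\varepsilon$ at some time up to $I+2$. By (8), it is nonpositive within $\lceil b/\varepsilon\rceil$ further steps and stays so. From then on $s_{t+1}=w_t-e$, which has norm at most $2<\eta$. This proves i).

For ii), call $w\in(1-\varepsilon)W$ *high* if $y(w)\le2\varepsilon$. High noise has positive probability, since $y((1-\varepsilon)e)\le\varepsilon$. Consider the event that $h_1\ge b-2\varepsilon$ and $w_1,\dots,w_I$ are high. It has positive probability. On it, (T) shows inductively that the height stays on the plateau and that $s_{I+1}\in G$. The history through $a_{I+1}$ has the same law on this event for both plants. So there is a $\theta$ for which, with positive probability, the event occurs and $\theta a^{(1)}_{I+1}\ge0$.

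Fix this $\theta$ and suppose the next noises are also high. Then $u_t=h_t-b$ satisfies $u_{I+2}\ge(D_1-2)\varepsilon=3\varepsilon/\kappa$. While $t\le J$ and $H(h_t)<3b/2$, property (T) gives $\beta(s_t)=0$, and
$$u_{t+1}\ge(1+\kappa)u_t-2\varepsilon\ge(1+\kappa/3)u_t .$$
Thus $H(h_t)=3b/2$ after $O(\log(1/\varepsilon))$ steps, which is before the track ends. Only finitely many high noises have been required. From then on, any noise gives $h_{t+1}\ge3b/2-2>b$. Indeed, $\beta$ vanishes at these heights, and $H(3b/2-2)=3b/2$ because $\kappa b\ge8$. The state never returns to $\Gamma$, which proves ii).

*Step 6: assertion iii) and the sample bound.* In an episode with arbitrary actions, let $\tau$ be the first time with $\beta(s_\tau)>0$. The two plants act identically before $\tau$, and $h_t\le b$ for $t\le\tau$. If $\tau$ is finite, (8) and (9) force $h_t>b-D\varepsilon$ for all $t\le\tau$. Hence $w_t\in\mathcal C$ for $t<\tau$, and (T) gives $\tau\ge I+1$.

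So an episode can distinguish the plants only if its first $I$ noises all lie in $\mathcal C$. By (4), for small $\varepsilon$ this has probability at most
$$\big(D^nv(\varepsilon)/\operatorname{vol}W\big)^I\le\varepsilon^I.$$
Draw the initial states, the noise sequences and the learner's own randomness in advance, and use them for both plants. This proves iii).

A budget of $n_e$ transitions allows at most $n_e$ episodes. When the runs coincide, the returned controller fails on one of the plants, by ii). Therefore
$$2\delta\ge(1-\varepsilon^I)^{n_e}\ge\exp(-2n_e\varepsilon^I),$$
which gives $n_e\ge\frac14\varepsilon^{-I}\log(1/\delta)$ for $\delta\le1/4$. $\square$

The margin cannot be dispensed with. A controller that is UUB at level $1$ is UUB at every level, so letting $\varepsilon\to0$ shows that no finite budget guarantees level $1$ on this class. By ii), the lower bound also survives if the common deadline $T$ is dropped and only eventual return to $\Gamma$, almost surely, is required.

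**Remark 1.** The closed loop of $f_{-1}$ with $a^{(1)}=1$ satisfies condition (2) with $L=c$ and an $\alpha_3$ independent of $\varepsilon$. By Step 5, $N$ is finite and the state distribution is eventually uniform on $W-e$. After telescoping, (2) reads
$$\alpha_3\sum_t\mathbb E[c(s_t)\mathbf 1_\Delta(s_t)]<\mathbb E_\rho[c\mathbf 1_\Delta].$$
The right side is a positive constant. While $h_t>0$, one has $h_{t+1}\le h_t+2\varepsilon-y(w_t)$, and $\mathbb E\,y(w_t)\ge r_0$. Optional stopping bounds the expected time to reach $h\le0$, and hence the sum, uniformly for small $\varepsilon$. The same controller fails on $f_{+1}$, yet the two closed loops almost always produce the same data. Thus the obstacle remains when a Lyapunov function with fixed constants is known.

In the construction, the noise set at each site contains a point that the noise sets at all other sites miss. The next theorem shows that no arrangement with this property can be much larger. Its proof combines two classical ideas: the comparison of caps with Macbeath regions [14, 15], and Kneser's inequality for parallel volumes [16]. Both are proved in the form needed.

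**Theorem 2.** *Let $0<\varepsilon\le1/2$. Suppose $q_1,\dots,q_k\in R\mathbb B$ and $p_1,\dots,p_k\in\mathbb R^n$ satisfy*
$$\|p_i-q_i\|_W\le1-\varepsilon,\qquad \|p_i-q_j\|_W>1-\tfrac34\varepsilon\quad(i\ne j).$$
*Then $k\le C_0M(\varepsilon)$, where $C_0$ depends only on $n$, $r_0$ and $R$.*

**Proof.** We place $k$ disjoint sets of volume $\Omega(v(\varepsilon))$ inside a shell of volume $O(\varepsilon)$. Put $\alpha=(1-\varepsilon)/2$ and $\sigma=\varepsilon/8$, so that $2(\alpha+\sigma)=1-\frac34\varepsilon$. Write $p_i-q_i=\lambda_iu_i$, with $\|u_i\|_W=\alpha$ and $0\le\lambda_i\le2$. Define
$$E_i=\{x:\|x+u_i\|_W\le\alpha+\sigma,\ \|x-u_i\|_W\le\alpha+\sigma\}.$$

*Disjointness.* Let $s=q_i+u_i+x$ with $x\in E_i$. Since $\|x+u_i\|_W+\|x-u_i\|_W\ge2\alpha$,
$$\alpha-\sigma\le\|s-q_i\|_W\le\alpha+\sigma .$$
By convexity, $\|s-p_i\|_W=\|x+(1-\lambda_i)u_i\|_W\le\alpha+\sigma$. Hence $\|s-q_j\|_W>\alpha+\sigma$ for $j\ne i$. The sets $q_i+u_i+E_i$ are therefore disjoint. They lie in the shell of points whose $W$-distance from $\{q_1,\dots,q_k\}$ belongs to $[\alpha-\sigma,\alpha+\sigma]$.

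*Volume of the shell.* Let $\Phi(t)=\operatorname{vol}\bigcup_i(q_i+tW)$. Assign each point to a $W$-nearest $q_i$, breaking ties by the least index. By the triangle inequality, each resulting region is star-shaped about its $q_i$. Shrinking each region towards that point gives $\Phi(\lambda t)\le\lambda^n\Phi(t)$ for $\lambda\ge1$. The shell thus has volume
$$\Phi(\alpha+\sigma)-\Phi(\alpha-\sigma)\le\Big[\Big(\frac{\alpha+\sigma}{\alpha-\sigma}\Big)^n-1\Big]\operatorname{vol}\mathcal S=O(\varepsilon).$$

*Volume of $E_i$.* We have $E_i=V\cap(-V)$, where $V=(\alpha+\sigma)W-u_i$ contains $r_0\sigma\mathbb B$. Let $\varphi$ be the centroid of the polar body $V^\circ$. Minkowski's centroid inequality [12] states that $-(V^\circ-\varphi)\subseteq n(V^\circ-\varphi)$. Hence $V^\circ-V^\circ\subseteq(n+1)(V^\circ-\varphi)$. Since $0\in V^\circ$,
$$\varphi\pm\frac{\psi}{n+1}\in V^\circ\qquad\text{for every }\psi\in V^\circ .$$
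If $x\in V$ and $\langle\varphi,x\rangle\ge0$, it follows that $|\langle\psi,x\rangle|\le n+1$ for all $\psi\in V^\circ$. That is, $x\in(n+1)E_i$.

So $(n+1)E_i$ contains a cap of $V$ of depth at least $r_0\sigma$ (all of $V$ if $\varphi=0$). As $1/4\le\alpha+\sigma\le1$, inequality (3) gives
$$\operatorname{vol}E_i\ge\frac{v(r_0\sigma)}{(4(n+1))^n}\ge\Big(\frac{r_0}{32(n+1)}\Big)^nv(\varepsilon).$$
Comparing this with the volume of the shell proves the theorem. $\square$

## 4 Reinforcement Learning Algorithms with a Finite-Sample UUB Guarantee

This section matches the lower bound. The algorithm uses the known and unknown state–action pairs of R-max [17], together with the idea from robust abstraction [18] that a disturbance margin absorbs discretization error. Used directly, these ideas require exploring paths through as many as $O(\varepsilon^{-n})$ cells. Theorem 2 shows that length $O(M(\varepsilon))$ is enough, with no prior bound on the settling time.

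### 4.1 Learning a Transition Graph

Put $r=r_0\varepsilon/(4(K+3))$. Partition each of $\eta\mathbb B$, $\Gamma\setminus\eta\mathbb B$ and $\mathcal S\setminus\Gamma$ into Borel cells of diameter at most $r$ and volume $\Omega(r^n)$. For small $r$, the Voronoi cells of a maximal $r/2$-separated subset of each region have these properties. Let $X$ be the set of all cells. Call a cell *starting* if it lies in $\Gamma$, *inner* if it lies in $\eta\mathbb B$, and *outer* if it is not inner. Let $\mathcal A_r\subset\mathcal A$ be an $r$-net of size $O(\varepsilon^{-m})$. We have $|X|=O(\varepsilon^{-n})$ and
$$p_0:=\frac{\min_{x\in X}\operatorname{vol}x}{\max\{\operatorname{vol}W,\operatorname{vol}\Gamma\}}=\Omega(\varepsilon^n).$$

A pair $(x,a)\in X\times\mathcal A_r$ becomes *known* after
$$k_0=\big\lceil C_1\varepsilon^{-2}\log(1/(\varepsilon\delta))\big\rceil$$
transitions from $x$ under $a$, where $C_1$ is a sufficiently large constant. Let $\hat f(x,a)$ be the mean of these $k_0$ successor states. Let $\hat S(x,a)$ be the set of cells meeting $\hat f(x,a)+(1-\varepsilon/2)W$. For an unknown pair, set $\hat S(x,a)=\emptyset$.

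The noises at successive uses of a pair can be drawn in advance as an independent sequence with mean zero. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the first $k_0$ noises of every pair have a mean of norm at most $r$. Call this event $\mathcal E$.

On $\mathcal E$, let $(x,a)$ be known, let $s$ lie in the closure of $x$, and let $\|a'-a\|\le r$. Then $\|\hat f(x,a)-f(s,a')\|\le(K+2)r$. By the choice of $r$, every cell $x'$ satisfies
$$x'\text{ meets }f(s,a')+(1-\tfrac34\varepsilon)W\ \Longrightarrow\ x'\in\hat S(x,a), \tag{10}$$
$$x'\in\hat S(x,a)\ \Longrightarrow\ x'\subseteq f(s,a')+W. \tag{11}$$

A map $\pi:X\to\mathcal A_r$ is a piecewise constant controller. Its *data graph* has an edge $x\to x'$ whenever $x'\in\hat S(x,\pi(x))$. Say that $\pi$ *passes* if the walks from starting cells to outer cells in this graph have bounded length. Equivalently, every such walk has fewer than $|X|$ edges, since a longer one contains a cycle that can be repeated.

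### 4.2 An Optimistic On-Policy Algorithm

Let $T_e=\lfloor C_0M(\varepsilon)\rfloor+1$, with $C_0$ from Theorem 2.

> **Algorithm 1** (optimistic UUB learning)
>
> 1. Mark all pairs unknown.
> 2. Find a map $\pi:X\to\mathcal A_r$ that passes. If there is none, stop and report failure.
> 3. Run $\pi$ for $\lceil8k_0p_0^{-T_e}\rceil$ episodes of $T_e$ transitions, and update the known pairs.
> 4. If no pair became known in line 3, return $\pi$. Otherwise go to line 2.

**Theorem 3.** *Let $K\ge0$, let $\varepsilon$ be sufficiently small, and let $\delta\le1/4$. On every plant in $\mathcal F_K$, Algorithm 1 uses at most $\varepsilon^{-O(M(\varepsilon))}\log(1/\delta)$ transitions. With probability at least $1-\delta$, both of the following hold: i) if the plant is stabilizable, a controller is returned; ii) any returned controller is UUB at level $1-\varepsilon$.*

**Proof.** There are at most $|X||\mathcal A_r|+1$ rounds, which gives the sample bound. We prove i), define a second good event, and then prove ii).

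*Step 1: a passing controller exists on $\mathcal E$.* Take a controller and an $N$ as in Definition 2. Say that $x$ is *occupied at time $t$* if $\mathbb P(s_t\in x)>0$ under that controller. For each cell that is ever occupied, put
$$\tau(x)=\min\big\{N+1,\ \sup\{t:x\text{ is occupied at time }t\}\big\}.$$
Choose a time $t\ge\tau(x)$ at which $x$ is occupied. Then choose $\pi^*(x)\in\mathcal A_r$ such that
$$\mathbb P\big(s_t\in x,\ \|a_t-\pi^*(x)\|\le r\big)>0.$$
Define $\pi^*$ arbitrarily on the other cells. Cells have positive volume, so by (11) every $x'\in\hat S(x,\pi^*(x))$ is occupied at time $t+1$. Hence
$$\tau(x')\ge\min\{N+1,\tau(x)+1\}. \tag{12}$$
All starting cells are occupied at time $1$, and every cell with $\tau=N+1$ is inner. So $\pi^*$ passes, whichever pairs are known. This proves i).

*Step 2: all nearby cells are explored.* Fix the controller $\pi$ of a round. Its *true graph* has an edge $x\to x'$ if $x'$ meets $f(s,\pi(x))+(1-\frac34\varepsilon)W$ for some $s\in x$. Since $(K+1)r\le r_0\varepsilon/4$, such an $x'$ lies in $f(s,\pi(x))+W$ for every $s\in x$. Each edge is therefore followed with probability at least $p_0$ from any state in its source cell.

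Define the *rank* of a cell as its distance from the starting cells in the true graph. A cell of rank less than $T_e$ is the source of a transition in any given episode with probability at least $p_0^{T_e}$. By the Chernoff bound, conditionally on the past, it supplies fewer than $k_0$ transitions in the round with probability at most $e^{-k_0}$. Take a union bound over cells and rounds. With probability at least $1-\delta/2$, every round ends with $(x,\pi(x))$ known for all $x$ of rank less than $T_e$.

*Step 3: the returned controller is UUB.* Assume this event and $\mathcal E$, and suppose $\pi$ is returned. No pair became known in the last round. By (10), the data graph with which $\pi$ passed therefore contains every true edge leaving a cell of rank less than $T_e$.

Consider any trajectory from $\Gamma$ with noise in $(1-\varepsilon)W$. Its cells $x_1,x_2,\dots$ form a walk in the true graph. We claim that all of them have rank less than $T_e$.

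Suppose otherwise. The rank starts at zero and increases by at most one per step. For $1\le i\le T_e$, let $t_i$ be the first time it equals $i$, and put
$$p_i=s_{t_i},\qquad q_i=f\big(s_{t_i-1},\pi(x_{t_i-1})\big).$$
Then $\|p_i-q_i\|_W\le1-\varepsilon$. Since $T_e>C_0M(\varepsilon)$, Theorem 2 gives $i\ne j$ with $\|p_j-q_i\|_W\le1-\frac34\varepsilon$. Thus $x_{t_i-1}\to x_{t_j}$ is a true edge. Its source has rank less than $i$ and its target has rank $j$, so $j\le i$. As $j\neq i$, we get $j<i$ and $t_j\le t_i-1$.

This edge closes a cycle through $x_{t_j}$. That cell is outer, because its rank is positive and so it lies outside $\Gamma$. The cycle and the walk leading to it use only cells of rank less than $T_e$, so both belong to the data graph. Repeating the cycle contradicts the fact that $\pi$ passed. This proves the claim.

The whole trajectory is therefore a walk in the data graph. Since $\pi$ passed, $\|s_t\|\le\eta$ for all $t>|X|$. $\square$

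Theorems 1 and 3 together give the main result.

**Corollary 1.** *Let $K>1$, $2<\eta<b$, $b\ge b_0(n,K)$ and $R\ge2b$. For all sufficiently small $\varepsilon$ and all $\delta\le1/4$,*
$$\mathsf{SC}(\varepsilon,\delta)=\exp\Big(\Theta\Big(M(\varepsilon)\log\frac1\varepsilon\Big)\Big)\log\frac1\delta .$$

**Remark 2.** Under the same conditions, verification has the same complexity. Suppose a test must accept a $K$-Lipschitz closed loop that is UUB at level $1$ and reject one that is not UUB at level $1-\varepsilon$. Algorithm 1 with a single action is such a test. Conversely, any such test must distinguish the two closed loops of Remark 1, so Step 6 of the proof of Theorem 1 applies to it.

### 4.3 Nonexpansive Systems and Simulators

The lower bound uses both expansion and the need to reach a state before observing the dynamics there. Removing either makes the cost polynomial.

**Theorem 4.** *Let $\varepsilon$ be sufficiently small and $\delta\le1/4$. Suppose that either i) $K\le1$, or ii) $K$ is arbitrary and the learner may start episodes at any state of $\mathcal S$. Then*
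$$O\big(\varepsilon^{-(n+m+2)}\log(1/(\varepsilon\delta))\big)$$
*transitions suffice to return, with probability at least $1-\delta$ on every stabilizable plant in $\mathcal F_K$, a controller that is UUB at level $1-\varepsilon$.*

**Proof.** For ii), sample every pair $k_0$ times. On $\mathcal E$, a passing controller exists by Step 1 of the previous proof. By (10), each of its trajectories at level $1-\varepsilon$ is a walk in its data graph, so it is UUB at that level.

For i), run $\lceil8k_0|\mathcal A_r|/p_0\rceil$ one-step episodes with actions uniform on $\mathcal A_r$. By the Chernoff bound, all pairs with an inner cell become known with probability at least $1-\delta/2$. Assume this and $\mathcal E$.

Find a nonempty set $X_*$ of inner cells, and actions $a_x\in\mathcal A_r$, with $\hat S(x,a_x)\subseteq X_*$ for all $x\in X_*$. Such a choice exists: by (12), the cells with $\tau=N+1$ provide one. Let $F\subseteq\eta\mathbb B$ be the closure of the union of the cells in $X_*$. At a state $s$, the controller selects a cell $x\in X_*$ whose closure is nearest to $s$ and applies $a_x$.

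Let $\bar s$ be a point of that closure nearest to $s$, and let $w\in(1-\varepsilon)W$. By (10), $F$ contains the ball of radius $r_0\varepsilon/4$ about $f(\bar s,a_x)+w$. Since $K\le1$, the next state $s'=f(s,a_x)+w$ is within $\|s-\bar s\|$ of the center of this ball. Hence
$$\operatorname{dist}(s',F)\le\big(\operatorname{dist}(s,F)-r_0\varepsilon/4\big)_+ .$$
Every trajectory enters $F$ within $O(1/\varepsilon)$ steps and remains there. $\square$

### 4.4 Further Discussion

The lower bound concerns a guarantee for almost all trajectories, which is the guarantee asserted in [1]. In the hard plants, the probability of being trapped is extremely small. The result therefore does not conflict with certificates that tolerate a prescribed fraction of bad trajectories, such as those of [3, 4].

The bounds are worst-case, and their constants are not uniform in $n$ or as $K\downarrow1$. In the hard plants the action has a small, localized effect, so known strong actuation may make learning easier. Algorithm 1 serves to establish the sharp exponent. It does not optimize a reward or guarantee safety during training.

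## 5 Examples

It remains to evaluate $M(\varepsilon)$ for specific noise sets.

**Smooth bodies.** Suppose every boundary point of $W$ lies on a ball of fixed radius contained in $W$, as for an ellipsoid. Every cap of $W$ then contains a cap of such a ball with the same depth. Together with (4), this gives $v(\varepsilon)=\Theta(\varepsilon^{(n+1)/2})$.

**Polytopes.** In a direction exposing a vertex, the shallow caps are similar pyramids. Together with (4), this gives $v(\varepsilon)=\Theta(\varepsilon^n)$. This case includes independent uniform noise in each coordinate.

**The $\ell_p$ ball, $1<p<2$.** The cap at a coordinate vector has volume $O(\varepsilon^{1+(n-1)/p})$. Conversely, the gradient of $\Psi(x)=\sum_i|x_i|^p$ is Hölder continuous with exponent $p-1$, and its norm is bounded away from zero on the boundary of $W$. At any boundary point $e$,
$$\Psi(e+x)\le1+\langle\nabla\Psi(e),x\rangle+O(\|x\|^p).$$
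So the cap at $e$ contains every $e+x$ whose inward normal displacement lies in $[\varepsilon/2,\varepsilon]$ and whose tangential displacement is at most a small constant times $\varepsilon^{1/p}$. Hence $v(\varepsilon)=\Theta(\varepsilon^{1+(n-1)/p})$.

At fixed confidence, Corollary 1 and Theorem 4 give the following values of $\log\mathsf{SC}$.

| Noise set | $K>1$, under the conditions of Corollary 1 | $K\le1$ |
|---|---|---|
| Ellipsoid | $\Theta\big(\varepsilon^{-(n-1)/2}\log(1/\varepsilon)\big)$ | $O(\log(1/\varepsilon))$ |
| $\ell_p$ ball, $1<p<2$ | $\Theta\big(\varepsilon^{-(n-1)/p}\log(1/\varepsilon)\big)$ | $O(\log(1/\varepsilon))$ |
| Polytope | $\Theta\big(\varepsilon^{-(n-1)}\log(1/\varepsilon)\big)$ | $O(\log(1/\varepsilon))$ |

By (4), the first and last rows are the extremes over all symmetric convex bodies. In particular, under the conditions of Corollary 1, no such noise set permits a polynomial bound, even in the plane.

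## 6 Conclusion

This paper has answered the sample-size question of [1], up to a constant factor in the exponent, for bounded Lipschitz systems in dimension at least two with noise uniform on a known symmetric convex body. When the Lipschitz bound exceeds one and the sets are large enough relative to the noise, the worst-case cost of a UUB guarantee is superpolynomial in the inverse noise margin. Its exponent is determined by the smallest caps of the noise set. The cost is polynomial for nonexpansive systems and for simulators with arbitrary initial states.

Three questions remain: i) the sharp exponent when higher derivatives of the dynamics are bounded; ii) the behavior when $K-1$ and $\varepsilon$ tend to zero together; iii) the amount of known control authority that restores a polynomial bound.
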